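# Linear convergence of Rosenbrock's method with exact line searches on an open set of convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we establish a limit to what can be gained from the coordinate rotations used in Rosenbrock's derivative-free method. For every $n\ge3$ we construct an open set of strictly convex quadratic functions and an open cone of starting points on which the method, with exact line searches, reduces the error at each major step by a factor bounded away from zero and one. In these runs the first search direction turns by about $40^\circ$ at every major step. Thus neither superlinear convergence nor alignment with the principal axes holds for almost all data. The result persists under small line search errors and, near the minimizer, for convex $C^2$ functions with the same Hessians. In three variables the examples have condition number near $(8+5\sqrt{13})/9$ and two close eigenvalues, and the contraction factor is of the order of their gap.

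**Keywords** Derivative-free optimization · Rosenbrock method · Coordinate rotation · Rate of convergence · Lower bounds

## 1 Introduction

We are concerned with the minimization of a smooth function $f:R^n\to R$ by the method of rotating coordinates of Rosenbrock [13]. A major step of this method consists of $n$ searches along orthogonal directions. The directions are then rotated, so that the first of them points along the total displacement. The version based on line minimizations goes back to Davies, Swann and Campey (see [4]).

The global convergence of the method is well understood. Exact searches are treated in [2], under a uniqueness assumption on the line minimizers. Grippo and Rinaldi [6] introduced inexact nonmonotone searches, which avoid this assumption, and reported a clear computational advantage over fixed axes. However, these analyses use only the orthogonality of the directions, and hence they do not say what the rotation achieves.

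The usual explanation of its success is that the axes adapt to the contours of $f$. On a convex quadratic, this suggests that they should approach the principal axes. They would then become conjugate, and the convergence would be superlinear. Other derivative-free methods obtain conjugate directions by an explicit construction [12], or estimate the principal axes from curvature information [5]. It is natural to ask whether the results of [6] can be improved by showing that Rosenbrock's rule has the same effect, at least when the searches are exact and an exceptional set of data of measure zero is excluded.

The objective of this paper is to show that this is impossible in every dimension $n\ge3$. An isolated example would not suffice, since it might disappear under an arbitrarily small perturbation. We therefore construct an attracting set of points and directions, on which the axes never stop turning and the convergence is only linear.

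We know of no earlier result of this kind for Rosenbrock's method. The closest results concern gradient methods, starting from the classical analysis of steepest descent by Akaike [1]. Li, Jiang and Hong [10] recently proved that the Barzilai–Borwein method fails to converge superlinearly on an open set of quadratics for $n\ge4$, and Li and Wang [11] gave counterexamples for cyclic steepest descent. Colbrook, Stepaniants and Townsend [3] used a Hopf bifurcation of a rescaled iteration to disprove Forsythe's conjecture on restarted conjugate gradients. Our construction is also based on a bifurcation in a scaling limit, but the iteration is different, as its state includes a moving orthogonal basis. From the theory of dynamical systems we borrow the normal form argument for the Neimark–Sacker bifurcation [9] and the use of an auxiliary function to show that an invariant set is repelling [7]. Both arguments are given in full.

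The paper is organized as follows. Section 2 contains the algorithm and the main results. In Sect. 3 we derive a limit model of the major step in three variables, and in Sect. 4 we find a family of exact solutions of this model. In Sect. 5 we construct the attracting set. Section 6 deals with $n$ variables and nonquadratic functions, and Sect. 7 indicates some open questions.

## 2 The algorithm and the main results

We denote by $x^\ell$ the point, and by $D_\ell=(d^1,\dots,d^n)$ the orthogonal matrix of directions, at the beginning of major step $\ell$.

> **Exact Rosenbrock (ER) Algorithm**
>
> **Data.** A point $x^0\in R^n$ and an orthogonal matrix $D_0$.
>
> **For** $\ell=0,1,\dots$
>
> **Step 1. Coordinate search.** Starting from $x^\ell$, minimize $f$ along $d^1,\dots,d^n$ in turn. Let $\sigma_1,\dots,\sigma_n$ be the stepsizes, and set $x^{\ell+1}=x^\ell+\sum_i\sigma_id^i$.
>
> **Step 2. Coordinate rotation.** Set $a^i=\sum_{j\ge i}\sigma_jd^j$ if $\sigma_i\ne0$, and $a^i=d^i$ otherwise. Obtain $D_{\ell+1}$ by Gram–Schmidt orthonormalization of $a^1,\dots,a^n$.
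>
> **End For**

When a single major step is considered, we mark the updated quantities with $+$ and put $s=x^+-x$. If $\sigma_1\sigma_2\sigma_3\ne0$, then Step 2 gives
$$\operatorname{span}(d^{1+},\dots,d^{i+})=\operatorname{span}(s,d^1,\dots,d^{i-1}),\qquad i=1,2,3.\tag{1}$$

Suppose that $f(x)=\frac12x^THx$, with $H$ positive definite, and let $h_{ij}=(d^i)^THd^j$. In the coordinates $\xi=D^Tx$, Step 1 is the Gauss–Seidel iteration
$$\xi_i^+=-\frac1{h_{ii}}\Big(\sum_{j<i}h_{ij}\xi_j^++\sum_{j>i}h_{ij}\xi_j\Big),\qquad \sigma_i=\xi_i^+-\xi_i.\tag{2}$$
Write $(h_{ij})=L+\Delta+L^T$, with $\Delta$ diagonal and $L$ strictly lower triangular. Then $(\Delta+L)\xi^+=-L^T\xi$. Since the symmetric part of $\Delta+L$ is at least $\lambda_{\min}(H)I$, we have
$$\|x^+\|\le \|L\|\,\|x\|/\lambda_{\min}(H).\tag{3}$$
Thus the convergence is Q-superlinear whenever the directions become conjugate.

Let $\psi_\ell\in[0^\circ,90^\circ]$ be the angle between the lines spanned by the first columns of $D_\ell$ and $D_{\ell+1}$, and let
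$$\lambda_*=\frac{8+5\sqrt{13}}9\approx2.892 .$$
We can now state the results, beginning with the case $n=3$.

**Proposition 1** *There exists $\bar\lambda>\lambda_*$ such that, for every $\lambda\in(\lambda_*,\bar\lambda)$, there are constants $c_1,c_2,\bar\delta>0$, with $c_2\bar\delta<1$, having the following property. Let*
$$f(x)=\tfrac12x^THx,\qquad H=\operatorname{diag}(1-\delta,\,1+\delta,\,\lambda),\qquad 0<\delta<\bar\delta .$$
*Then, for a nonempty open set of pairs $(x^0,D_0)$, Algorithm ER satisfies, for all $\ell$,*
$$0<c_1\delta\,\|x^\ell\|\le\|x^{\ell+1}\|\le c_2\delta\,\|x^\ell\|,\qquad 39^\circ<\psi_\ell<41^\circ .$$

In the general result the initial directions are the coordinate axes, as in [6].

**Proposition 2** *For every $n\ge3$ there exist a nonempty open set $\mathcal H$ of positive definite $n\times n$ matrices, a nonempty open cone $\mathcal C\subset R^n\setminus\{0\}$, and constants $\tau>0$ and $0<q_1<q_2<1$ with the following property.*

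*Let $f$ be a convex $C^2$ function with a minimizer $x^*$ such that $\nabla^2f(x^*)\in\mathcal H$. Then there is $r_f>0$ such that, if $D_0=I$, $x^0-x^*\in\mathcal C$ and $\|x^0-x^*\|<r_f$, Algorithm ER satisfies, for all $\ell$,*
$$q_1\le\frac{\|x^{\ell+1}-x^*\|}{\|x^\ell-x^*\|}\le q_2,\qquad 39^\circ<\psi_\ell<41^\circ .\tag{4}$$
*This remains true if each line minimizer at major step $\ell$ is computed with an error of at most $\tau\|x^\ell-x^*\|$. If $f$ is quadratic, we can take $r_f=\infty$.*

In particular, the convergence is not even R-superlinear, and the directions have no limit. For quadratic $f$ and exact searches, (3) and (4) also show that the directions remain uniformly far from being conjugate.

**Remark 3** Let $f$ be a strictly convex quadratic with Hessian $H$, and suppose that the sufficient decrease parameter of [6] satisfies $\gamma\le\lambda_{\min}(H)/2$. Then every run of Algorithm ER with $D_0=I$ is a run of Algorithm NMLSR1 of [6]. In fact, take the reference value $W_k=f(x_k)$, which is admissible for every memory $M$, and take the modulus of the exact stepsize as the tentative stepsize $\Delta_k$. The line search NDFLS1 accepts the exact step and does not expand it. If the exact stepsize is zero, the search returns zero for every $\Delta_k$. □

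## 3 A limit model of the major step

On a quadratic, the algorithm is unaffected, apart from scale and signs, if $x$ is multiplied by a nonzero scalar or some $d^i$ is reversed. We therefore call *state* the quadruple of lines spanned by $x,d^1,d^2,d^3$. The states form a compact manifold $\mathcal S_n$.

**Definition 4** A nonempty compact set $\mathcal T\subset\mathcal S_n$ is a *trap* for $H$ if, for every pair $(x,D)$ with state in $\mathcal T$, a major step of Algorithm ER on $\frac12x^THx$ has the following properties:

(a) $\sigma_1\sigma_2\sigma_3\ne0$ and $0<\|x^+\|<\|x\|$;

(b) the new state lies in the interior of $\mathcal T$;

(c) the line spanned by $d^1$ turns by an angle in $(39^\circ,41^\circ)$. □

Until Sect. 6 we take $n=3$. We identify $R^3$ with $\mathbb C\times R$ and refer to the two components as horizontal and vertical. We put $\mu=\lambda-1>0$ and
$$H=\operatorname{diag}(1-\mu\varepsilon^2,\,1+\mu\varepsilon^2,\,\lambda).\tag{5}$$
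For $u\in\mathbb C\setminus\{0\}$, $w\in\mathbb C$ and $a\in R$, let $\Sigma_\varepsilon(u,w,a)$ be the state such that
$$x\parallel(uw,\varepsilon),\qquad d^1\parallel(u,\varepsilon),\qquad ((i-a)u,0)\in\operatorname{span}(d^1,d^2).$$
For each $\varepsilon>0$, the map $\Sigma_\varepsilon$ is a homeomorphism onto an open subset of $\mathcal S_3$.

For nonreal $z$ we write $\operatorname{ct}z=\operatorname{Re}z/\operatorname{Im}z$. Given $y=(w,a)$ and $\varphi\in R$, we set
$$b=-\operatorname{ct}(w-1),\qquad v=\lambda\,\frac{b+\varphi+ia(b-a)}{b+\varphi+a^2(b-a)},$$
and we define
$$\Psi_\lambda(y,\varphi)=\Big(\frac vw,\ -\operatorname{ct}\Big(\frac1w-1\Big)\Big).\tag{6}$$
When $a(b-a)\ne0$, the number $v$ is characterized by
$$\operatorname{Re}v+a\operatorname{Im}v=\lambda,\qquad \varphi=a(b-a)\operatorname{ct}v-b.\tag{7}$$
The next lemma shows that $\Psi_\lambda$ describes the algorithm for small $\varepsilon$.

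**Lemma 5** *Let $N$ be a compact set of triples $(u,w,a)$ on which $u$, $\operatorname{Re}w$, $\operatorname{Im}w$, $b-a$ and $b+\varphi+a^2(b-a)$ do not vanish, where $\varphi=\operatorname{Im}u^2$. For small $\varepsilon$, a major step from $\Sigma_\varepsilon(u,w,a)$ has nonzero stepsizes and produces a state $\Sigma_\varepsilon(u^+,y^+)$ with*
$$u^+=uw+O(\varepsilon^2),\qquad y^+=\Psi_\lambda(y,\varphi)+O(\varepsilon^2).$$
*The ratio $\|x^+\|/\|x\|$ lies between two positive multiples of $\varepsilon^2$, and the cosine of the turning angle is $|\operatorname{Re}w|/|w|+O(\varepsilon^2)$. All estimates are uniform on $N$.*

*Proof* Put $t=\varepsilon/|u|$ and $\hat u=u/|u|$, and scale $x$ so that $x=(w\hat u,t)$. Up to signs, we have
$$d^1=(\hat u,t),\qquad d^2=(i\hat u,at),\qquad d^3=(1+O(\varepsilon^2))\,(-t(1+ia)\hat u,1),$$
where the first two formulas have horizontal errors $O(\varepsilon^2)$ and vertical errors $O(\varepsilon^3)$. By (5),
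$$h_{12}=\mu t^2(a+\varphi)+O(\varepsilon^4),\qquad h_{13}=\mu t+O(\varepsilon^3),\qquad h_{23}=\mu at+O(\varepsilon^3),$$
and $(h_{11},h_{22},h_{33})=(1,1,\lambda)+O(\varepsilon^2)$. As $1-\operatorname{Re}w=b\operatorname{Im}w$, the coordinates of $x$ are
$$\xi_1=\operatorname{Re}w+O(\varepsilon^2),\qquad \xi_2=\operatorname{Im}w+O(\varepsilon^2),\qquad \xi_3=t(b-a)\operatorname{Im}w+O(\varepsilon^3).$$
Now (2) gives
$$\begin{aligned}\xi_1^+&=-\mu t^2(b+\varphi)\operatorname{Im}w+O(\varepsilon^4),\\ \xi_2^+&=-\mu t^2a(b-a)\operatorname{Im}w+O(\varepsilon^4),\\ \xi_3^+&=-(\mu t/\lambda)(\xi_1^++a\xi_2^+)+O(\varepsilon^5).\end{aligned}$$
Hence $\sigma_i=-\xi_i(1+O(\varepsilon^2))\ne0$ for each $i$. Since $1-\mu/\lambda=1/\lambda$, we obtain
$$x^+=-\mu t^2\operatorname{Im}w\,\Big(\big(b+\varphi+ia(b-a)\big)\hat u+O(\varepsilon^2),\ \ \frac t\lambda\big(b+\varphi+a^2(b-a)\big)+O(\varepsilon^3)\Big).$$
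This proves the estimate of $\|x^+\|/\|x\|$. It also shows that
$$x^+\parallel(uv+O(\varepsilon^2),\varepsilon),\qquad s\parallel(uw+O(\varepsilon^2),\varepsilon),$$
which yields $u^+$, $w^+$ and the turning angle. Finally, by (1), the plane $\operatorname{span}(d^{1+},d^{2+})$ contains $(u-u^+,0)$. Therefore $a^+=-\operatorname{ct}(u/u^+-1)=-\operatorname{ct}(1/w-1)+O(\varepsilon^2)$. □

In terms of $Z=u^2$, the limit model is the map
$$\Phi_\lambda(Z,y)=\big(Zw^2,\ \Psi_\lambda(y,\operatorname{Im}Z)\big).\tag{8}$$
This map is also defined for $Z=0$, although such points do not represent states of the algorithm. We will find a fixed point with $Z=0$, and then show that an attracting set with $Z\ne0$ branches from it.

## 4 Spiral solutions of the limit model

Let $c_*=-(1+\sqrt{13})/6\approx-0.7676$, which is a root of $3c^2+c-1=0$. Define
$$\theta=\arccos c_*,\qquad \omega=e^{i\theta},\qquad \beta=\tan(\theta/2),\qquad y_*=(\omega,-\beta).$$
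Direct substitution gives
$$\beta^2=4+\sqrt{13},\qquad \cot2\theta=-\frac1{2\beta},\qquad \cos2\theta-\beta\sin2\theta=4c_*^2-2c_*-1=\lambda_* .$$
At $y_*$ we have $b=\beta$, so that $v=\omega^2$ solves (7) for $\varphi=0$ and $\lambda=\lambda_*$. Also $-\operatorname{ct}(1/\omega-1)=-\beta$. Hence $\Psi_{\lambda_*}(y_*,0)=y_*$, and $\Psi_\lambda(y,\varphi)$ is smooth in all its arguments near this point. We regard $y$ as a vector in $R^3$, and we denote by $J$ the Jacobian of $\Psi_{\lambda_*}(\cdot,0)$ at $y_*$.

**Lemma 6** *All eigenvalues of $J$ have modulus less than one.*

*Proof* Put $a=\tan P$, $b=\tan Q$ and $\vartheta=\arg w$. By the definition of $b$ we have $|w|=\cos Q/\cos(Q-\vartheta)$. Thus $(P,Q,\vartheta)$ are local coordinates, in which $y_*$ is $(-\theta/2,\theta/2,\theta)$. With $\chi=\arg v$ and $\varphi=0$, equations (6) and (7) become
$$P^+=Q-\vartheta,\qquad \vartheta^+=\chi-\vartheta,\qquad \tan\chi=a(b-a)/b,$$
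$$\cos Q\,\cos Q^+\cos(\chi-P)=\lambda\cos P\,\cos(Q-\vartheta)\cos(Q^+-\vartheta^+).$$
At the fixed point, $\tan\chi=-2\beta$ and $\tan(\chi-P)=-\beta/(1+2\beta^2)$. Differentiating the last two equations there, the second of them logarithmically, we get
$$d\chi=g(3\,dP+dQ),\qquad dQ^+=h(d\chi-dP)-dQ,$$
where
$$g=\frac{1+\beta^2}{1+4\beta^2}\in(0,\tfrac13),\qquad h=\frac{1+\beta^2}{1+2\beta^2}\in(0,1).$$
Therefore $J$ is similar to
$$\begin{pmatrix}0&1&-1\\ h(3g-1)&gh-1&0\\ 3g&g&-1\end{pmatrix},$$
whose characteristic polynomial is
$$\pi(z)=z^3+(2-gh)z^2+(1+\nu)z+\nu,\qquad \nu=3g(1-h)+h(1-g)>0 .$$

By the Schur–Cohn test [8], the roots of a real cubic $\pi(z)=z^3+\pi_2z^2+\pi_1z+\pi_0$ lie in the open unit disc if
$$\pi(1)>0>\pi(-1),\qquad |\pi_0|<1,\qquad |\pi_1-\pi_0\pi_2|<1-\pi_0^2 .$$
Here $\pi(1)>0$ and $\pi(-1)=-gh<0$. Moreover,
$$1-\nu-gh=(1-3g)(1-h)>0 .$$
This implies both $\nu<1$ and $0<\pi_1-\pi_0\pi_2=1-\nu+\nu gh<1-\nu^2$. □

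Next we consider solutions in which the successive values of $u$ lie on a linear image of a logarithmic spiral. For complex $m$ near $0$, define the real-linear map
$$L_m(z)=\frac{z+m\bar z}{1+m}.$$
It satisfies $L_m(1)=1$ and
$$\operatorname{Im}L_m(z)=\frac{\operatorname{Im}z}X,\qquad \operatorname{ct}L_m(z)=X\operatorname{ct}z+Y,\tag{9}$$
where
$$X=\frac{|1+m|^2}{1-|m|^2},\qquad Y=\frac{2\operatorname{Im}m}{1-|m|^2}.$$
For $\zeta$ near $\omega$, put $a_0=-\operatorname{ct}(1/\zeta-1)$ and $b_0=-\operatorname{ct}(\zeta-1)$, and define
$$y(\zeta,m)=\big(L_m(\zeta),\ Xa_0-Y\big),\qquad \Lambda(\zeta)=\operatorname{Re}\zeta^2+a_0\operatorname{Im}\zeta^2,$$
$$G(\zeta,m)=X(Xa_0-Y)(b_0-a_0)(X\operatorname{ct}\zeta^2+Y)-Xb_0+Y .$$

**Lemma 7** *For $(\zeta,m)$ near $(\omega,0)$ we have*
$$\Psi_{\Lambda(\zeta)}\big(y(\zeta,m),G(\zeta,m)\big)=y(\zeta,m\bar\zeta/\zeta).\tag{10}$$
*Furthermore, with $\kappa=4(1-\beta^2)+4i\beta$ and some $\kappa'\in\mathbb C$,*
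$$G(\omega,m)=\operatorname{Im}(\kappa m)+6\beta|m|^2+\operatorname{Re}(\kappa'm^2)+O(|m|^3).\tag{11}$$

*Proof* By (9), at $y(\zeta,m)$ we have $a=-\operatorname{ct}L_m(1/\zeta-1)$ and $b=Xb_0-Y$. Again by (9), $v=L_m(\zeta^2)$ solves (7) with $\lambda=\Lambda(\zeta)$ and $\varphi=G(\zeta,m)$. If $m^+=m\bar\zeta/\zeta$, then $L_m(\zeta z)/L_m(\zeta)=L_{m^+}(z)$ for all $z$. Taking $z=\zeta$ and $z=1/\zeta$, we obtain $v/w=L_{m^+}(\zeta)$ and $1/w=L_{m^+}(1/\zeta)$. This proves (10).

For $\zeta=\omega$ we have $b_0=-a_0=\beta$ and $\operatorname{ct}\zeta^2=-1/(2\beta)$, so that
$$G(\omega,m)=X(\beta X+Y)(X-2\beta Y)-\beta X+Y .$$
With $X=1+X_1$, the terms of degree at most two in $(X_1,Y)$ are
$$2\beta X_1+2(1-\beta^2)Y+3\beta X_1^2+2(1-2\beta^2)X_1Y-2\beta Y^2 .$$
Up to errors $O(|m|^3)$, we have $X_1=2\operatorname{Re}m+2|m|^2$ and $Y=2\operatorname{Im}m$, and hence
$$X_1^2=2|m|^2+2\operatorname{Re}m^2,\qquad Y^2=2|m|^2-2\operatorname{Re}m^2,\qquad X_1Y=2\operatorname{Im}m^2 .$$
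The linear part of $G(\omega,m)$ is therefore $\operatorname{Im}(\kappa m)$, and the coefficient of $|m|^2$ is $4\beta+6\beta-4\beta=6\beta$. □

We also need to know whether these spirals expand or contract.

**Lemma 8** *The equations $\Lambda(\zeta)=\lambda$, $G(\zeta,0)=\varphi$ define a smooth function $\zeta(\lambda,\varphi)$ near $(\lambda_*,0)$, with $\zeta(\lambda_*,0)=\omega$. At this point,*
$$\frac{\partial|\zeta|}{\partial\lambda}>0,\qquad \frac{\partial|\zeta|}{\partial\varphi}<0 .$$

*Proof* Write $\zeta=re^{i\vartheta}$ and $c=\cos\vartheta$. Then $a_0=(c-r)/\sin\vartheta$ and $b_0=(1/r-c)/\sin\vartheta$. Setting $\Gamma=G(\zeta,0)\sin\vartheta$, we find
$$\Lambda=r^2(4c^2-1-2rc),\qquad \Gamma=\frac{(2c^2-1)(c-r)(r+1/r-2c)}{2c(1-c^2)}-\frac1r+c .$$
For $r=1$ the second expression reduces to $-(1-c)(3c^2+c-1)/(c+c^2)$. At $(r,c)=(1,c_*)$ we thus have $\Lambda=\lambda_*$ and $\Gamma=0$, and the partial derivatives are
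$$\Lambda_r=2\lambda_*-2c_*>7,\qquad \Lambda_c=8c_*-2\in(-9,0),$$
$$\Gamma_r=2,\qquad \Gamma_c=-\tfrac12(39+9\sqrt{13})<-35 .$$
The determinant $\mathcal D=\Lambda_r\Gamma_c-\Lambda_c\Gamma_r$ is negative. The inverse function theorem gives
$$\partial r/\partial\lambda=\Gamma_c/\mathcal D>0,\qquad \partial r/\partial\varphi=-\Lambda_c\sin\theta/\mathcal D<0 .\qquad\square$$

## 5 An attracting set of the limit model

For $\lambda=\lambda_*$, the linearization of (8) at $(0,y_*)$ rotates $Z$ without changing its modulus, so that stability depends on the nonlinear terms. By Lemma 6, we can fix in this section a norm on the space of $y$ in which $J$ has operator norm less than one.

**Proposition 9** *Every neighborhood of $(0,y_*)$ contains a compact neighborhood $N_0$ of this point such that $\Phi_{\lambda_*}(N_0)\subset\operatorname{int}N_0$.*

*Proof* We write $\Psi=\Psi_{\lambda_*}$. First we approximate an invariant surface by means of the spirals of Lemma 7, and then we construct a Lyapunov function.

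Let $k=-1/\kappa$. Replace $Z$ by the local coordinate $\eta\in\mathbb C$ defined by
$$Z=Z(\eta)=\eta(1+m)^2,\qquad m=k\bar\eta .$$
We have $\operatorname{Im}(\kappa m)=\operatorname{Im}\eta$ and $\operatorname{Im}k=4\beta|k|^2$. Consequently
$$\operatorname{Im}Z=\operatorname{Im}(\kappa m)+8\beta|m|^2+O(|\eta|^3).\tag{12}$$
The coefficient of $|m|^2$ in (12) exceeds that in (11) by $2\beta$. We compensate for this difference by choosing
$$\zeta=\zeta(\lambda_*,2\beta|m|^2).$$
Since $\beta>0$, Lemma 8 gives a constant $c_0>0$ such that
$$\zeta=\omega+O(|\eta|^2),\qquad |\zeta|^4=1-2c_0|\eta|^2+O(|\eta|^4).\tag{13}$$
Moreover, $G(\zeta,m)=G(\omega,m)+2\beta|m|^2+O(|\eta|^3)$. By (11) and (12),
$$\operatorname{Im}Z-G(\zeta,m)=-\operatorname{Re}(\kappa'm^2)+O(|\eta|^3).$$

Let $y_0(\eta)=y(\zeta,m)$. Note that $\zeta$ depends only on $|\eta|$, and that $m\bar\zeta/\zeta=k\,\overline{\omega^2\eta}+O(|\eta|^3)$. It follows from (10) that, for some vector $p_0\in\mathbb C^3$,
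$$\Psi(y_0(\eta),\operatorname{Im}Z)=y_0(\omega^2\eta)+\operatorname{Re}(p_0\eta^2)+O(|\eta|^3).$$
By Lemma 6, the system $(\omega^4I-J)p=p_0$ has a solution. The function $y_1(\eta)=y_0(\eta)+\operatorname{Re}(p\eta^2)$ then satisfies
$$\Psi(y_1(\eta),\operatorname{Im}Z)=y_1(\omega^2\eta)+O(|\eta|^3).\tag{14}$$

We now use $\eta$ and $e=y-y_1(\eta)$ as local coordinates. The first component of $y$ is
$$w=L_m(\zeta)+p_1\eta^2+p_2\bar\eta^2+O(\|e\|)$$
for some $p_1,p_2\in\mathbb C$. By (13),
$$Z\,L_m(\zeta)^2=\zeta^2\eta\,(1+m\bar\zeta/\zeta)^2=Z(\zeta^2\eta)+O(|\eta|^4).$$
As the derivative of $Z(\cdot)$ is $I+O(|\eta|)$, the equation $Z^+=Zw^2$ becomes
$$\eta^+=\zeta^2\eta+2\omega\eta\,(p_1\eta^2+p_2\bar\eta^2)+O(|\eta|^4+|\eta|\,\|e\|).\tag{15}$$
In particular, $\eta^+=\omega^2\eta+O(|\eta|^3+|\eta|\,\|e\|)$. Then (14) gives
$$e^+=Je+O(|\eta|^3+|\eta|\,\|e\|+\|e\|^2).$$
Hence there are $\rho<1$ and $K>0$ such that, near the origin,
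$$\|e^+\|^2\le\rho\|e\|^2+K|\eta|^6 .\tag{16}$$

From (13) and (15) we obtain, for some $p_3\in\mathbb C$,
$$|\eta^+|^2=|\eta|^2\big(1-2c_0|\eta|^2+\operatorname{Re}(p_3\eta^2)+O(|\eta|^3+\|e\|)\big).$$
We have $\omega^4\ne1$, because $c_*\notin\{0,\pm1\}$. The oscillating term can thus be removed by setting
$$V_0(\eta)=|\eta|^2\Big(1+\operatorname{Re}\frac{p_3\eta^2}{1-\omega^4}\Big).$$
Increasing $K$ if necessary, we get
$$V_0(\eta^+)-V_0(\eta)\le-2c_0|\eta|^4+K|\eta|^5+K|\eta|^2\|e\|\le-c_0|\eta|^4+K|\eta|^5+\frac{K^2}{4c_0}\|e\|^2 .$$
Choose $K'$ with $K'(1-\rho)>K^2/(4c_0)$, and let $V=V_0(\eta)+K'\|e\|^2$. By (16), in a sufficiently small punctured neighborhood of the origin, $V$ is positive and decreases strictly under the map. We can take as $N_0$ any sufficiently small sublevel set of $V$ in this neighborhood, with the origin included. □

When $\lambda$ is slightly larger than $\lambda_*$, the neighborhood $N_0$ is still mapped into itself, but the set $Z=0$ becomes repelling.

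**Proposition 10** *Let $\mathcal U$ be a neighborhood of $(0,y_*)$. There exists $\bar\lambda>\lambda_*$ such that, for each $\lambda\in(\lambda_*,\bar\lambda)$, there is a nonempty compact set $N_1\subset\mathcal U\cap\{Z\ne0\}$ with $\Phi_\lambda(N_1)\subset\operatorname{int}N_1$.*

*Proof* After shrinking $\mathcal U$, we can find $\rho<1$ and $K>0$ such that, for $\lambda$ near $\lambda_*$ and $(Z,y),(0,y')\in\mathcal U$,
$$\|\Psi_\lambda(y,\operatorname{Im}Z)-\Psi_\lambda(y',0)\|\le\rho\|y-y'\|+K|Z|,\qquad \big|\log|w/w'|\big|\le K\|y-y'\| .$$
Let $N_0\subset\mathcal U$ be given by Proposition 9. By compactness, $\Phi_\lambda(N_0)\subset\operatorname{int}N_0$ for all $\lambda$ near $\lambda_*$.

Put $\zeta_\lambda=\zeta(\lambda,0)$ and $y_\lambda=y(\zeta_\lambda,0)$. By (10), $\Psi_\lambda(y_\lambda,0)=y_\lambda$. For $\lambda$ slightly larger than $\lambda_*$ we have $(0,y_\lambda)\in\mathcal U$ and, by Lemma 8, $|\zeta_\lambda|>1$. Fix such a $\lambda$ and define
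$$T(Z,y)=|Z|\exp(-K_1\|y-y_\lambda\|),\qquad K_1=2K/(1-\rho).$$
For $(Z,y)\in N_0$ with $Z\ne0$, the preceding inequalities give
$$\frac{T^+}T\ge|w|^2\exp\big(K_1(1-\rho)\|y-y_\lambda\|-K_1K|Z|\big)\ge|\zeta_\lambda|^2\exp(-K_1K|Z|).$$
Therefore there is $r_1>0$ such that $T^+>T$ whenever $0<|Z|\le r_1$. On $N_0\cap\{|Z|\ge r_1\}$ we have $T^+\ge T_1$ for some constant $T_1>0$.

Choose $T_0\in(0,T_1)$ so small that $N_1=N_0\cap\{T\ge T_0\}$ is nonempty. The image of every point of $N_1$ lies in $\operatorname{int}N_0$ and satisfies $T^+>T_0$. Hence it belongs to $\operatorname{int}N_1$. □

We can now return to the algorithm.

*Proof of Proposition 1* At $(0,y_*)$, the quantities $\operatorname{Re}w$, $\operatorname{Im}w$, $b-a$ and $b+\varphi+a^2(b-a)$ are nonzero, and
$$|\operatorname{Re}w|/|w|=|c_*|\in(\cos41^\circ,\cos39^\circ).$$
Choose $\mathcal U$ so that these conditions hold throughout $\mathcal U$, with $\varphi=\operatorname{Im}Z$. Let $\bar\lambda$, $\lambda$ and $N_1$ be as in Proposition 10, and put
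$$N=\{(u,y):(u^2,y)\in N_1\}.$$
This set satisfies the assumptions of Lemma 5. The map $(u,y)\mapsto(uw,\Psi_\lambda(y,\operatorname{Im}u^2))$ sends it to a compact subset of $\operatorname{int}N$.

By Lemma 5, for all small $\varepsilon$ the set $\Sigma_\varepsilon(N)$ is a trap for the matrix (5). On this trap, $\|x^+\|/\|x\|$ lies between two fixed positive multiples of $\delta=\mu\varepsilon^2$. The assertion follows by induction for every pair $(x^0,D_0)$ whose state is in the interior of the trap, which is nonempty by property (b). □

## 6 Extension to $n$ variables and to nonquadratic functions

For $n>3$ we add variables with large curvature. The stepsizes $\sigma_4,\dots,\sigma_n$ may then vanish, and the rotation is discontinuous where this happens. No control of the directions $d^4,\dots,d^n$ will be needed, however, since Definition 4 allows every completion of $d^1,d^2,d^3$ to an orthonormal basis.

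**Lemma 11** *Let $n>3$ and let $\mathcal T$ be a trap for a positive definite $3\times3$ matrix $H$. For every sufficiently large $\lambda'$, the matrix $\hat H=\operatorname{diag}(H,\lambda'I_{n-3})$ has a trap.*

*Proof* Write the vectors of $R^n$ as $x=(x',x'')$, with $x'\in R^3$. Consider the states for which $x'\ne0$ and $\operatorname{span}(d^1,d^2,d^3)$ is the graph of a linear map $E:R^3\to R^{n-3}$. Scale $x$ so that $\|x'\|=1$.

Let $U_i$ be the projection of $\operatorname{span}(d^1,\dots,d^i)$ on $R^3$, with $U_0=\{0\}$. The vector $x'$ and the subspaces $U_1\subset U_2$ determine a *projected state* in $\mathcal S_3$. Put
$$t_0=\|x''\|,\qquad t_i=\|E|_{U_i}\|,\quad i=1,2,3 .$$
For a constant $K\ge1$ specified below and a small $t>0$, let $\hat{\mathcal T}$ be the compact set of states whose projected state is in $\mathcal T$ and for which
$$t_i\le(4K)^it,\qquad i=0,\dots,3 .$$
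In the following estimates $K$ and $\lambda'$ are fixed and $t\to0$. The estimates are uniform in the state and in $d^4,\dots,d^n$.

The directions $d^1,d^2,d^3$ are within $O(t)$ of those of the projected state. For $j>3$, both $\|(d^j)'\|$ and $\xi_j$ are $O(t)$. Hence the entries $h_{ij}$ of $D^T\hat HD$ are $O(t)$ for $i\le3<j$. For distinct $i,j>3$ we have
$$h_{ij}=(d^i)'^{\,T}(H-\lambda'I)(d^j)'=O(t^2).$$
By (2), the stepsizes $\sigma_1,\sigma_2,\sigma_3$ differ by $O(t)$ from those of the projected state, and $\sigma_j=O(t)$ for $j>3$. For small $t$, therefore, properties (a) and (c) hold and the new projected state lies in $\operatorname{int}\mathcal T$. Also, $\|(x^+)'\|$ is less than one and bounded away from zero. It remains to prove that $t_i^+<(4K)^it$ for each $i$.

Since the searches are exact, for $j>3$ we have
$$(d^j)^T\hat Hx^+=\sum_{i>j}h_{ji}\sigma_i=O(t^3).$$
Thus $\hat Hx^+$ is within $O(t^3)$ of the graph of $E$, that is, $\lambda'(x^+)''=EH(x^+)'+O(t^3)$. It follows that
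$$t_0^+\le\|H\|\,t_3/\lambda'+O(t^3).$$
If $\lambda'>(4K)^3\|H\|$, then $t_0^+<t$ for small $t$.

By (1), every unit vector of $U_i^+$ has the form $\alpha s'+z$ with $z\in U_{i-1}$, and
$$E^+(\alpha s'+z)=\alpha s''+Ez .$$
As $t\to0$, the distance of $s'$ from $U_2$ approaches the value $|\sigma_3|$ of the projected state, which is bounded away from zero on $\mathcal T$. Moreover, $\|s'\|\le2$. We can therefore choose $K$, depending only on $H$ and $\mathcal T$, so that $|\alpha|\le K$ and $\|z\|\le K$ for small $t$. Since $\|s''\|\le t_0+t_0^+$, we conclude that
$$t_i^+\le K(t_0+t_0^++t_{i-1})\le3K(4K)^{i-1}t<(4K)^it,\qquad i=1,2,3 .$$
This proves property (b). □

*Proof of Proposition 2* By the proof of Proposition 1 and by Lemma 11, some positive definite $n\times n$ matrix $H$ has a trap $\mathcal T$. After an orthogonal change of variables, we may suppose that the directions of some interior state of $\mathcal T$ are the first three coordinate axes. Let $\mathcal C$ be the set of $x\ne0$ such that the state of $(x,I)$ is in $\operatorname{int}\mathcal T$. This is a nonempty open cone.

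The pairs $(x,D)$ with $\|x\|=1$ and state in $\mathcal T$ form a compact set. Let $\sigma(x,D)$ be the vector of exact stepsizes for $\frac12x^THx$. By (1), the new state is a continuous function of $(x,D,\sigma)$ wherever $\sigma_1\sigma_2\sigma_3\ne0$ and $x+D\sigma\ne0$. Hence there are $\tau_0>0$ and $0<q_1<q_2<1$ such that every vector of stepsizes with
$$\|\sigma-\sigma(x,D)\|\le\tau_0\tag{17}$$
gives $q_1\le\|x+D\sigma\|\le q_2$, together with properties (b) and (c).

Now let $\tilde H=\nabla^2f(x^*)$ be positive definite, and consider the rescaled functions
$$f_r(x)=\big(f(x^*+rx)-f(x^*)\big)/r^2 .$$
As $r\to0$, the gradients $\nabla f_r(x)$ converge to $\tilde Hx$, uniformly on bounded sets. Along a unit direction $d$ from a point $z$, the exact stepsize for the limiting quadratic is $-d^T\tilde Hz/d^T\tilde Hd$. The derivative of this quadratic along the line changes sign strictly at that stepsize. By convexity, the exact stepsizes for $f_r$ converge to it, uniformly for bounded $z$ and unit $d$.

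The expression $-d^T\tilde Hz/d^T\tilde Hd$ is locally Lipschitz continuous in $(z,\tilde H)$, uniformly in $d$. Applying these facts to the $n$ searches in turn, we find an open neighborhood $\mathcal H$ of $H$ and a number $\tau>0$ with the following property. If $\tilde H\in\mathcal H$, if $r$ is less than some $r_f>0$, and if each search on $f_r$ has an error of at most $\tau$, then (17) holds. For quadratic $f$, the function $f_r$ does not depend on $r$, and no restriction on $r$ is needed.

Finally, apply this property at major step $\ell$, with $r=\|x^\ell-x^*\|$ and $x=(x^\ell-x^*)/r$. We obtain (4), the next state is again in $\mathcal T$, and $r$ decreases. The assertion follows by induction. □

## 7 Concluding remarks and future work

We have shown that, for $n\ge3$, the convergence results for Rosenbrock's method cannot be strengthened to superlinear convergence, or to convergence of the axes, for almost all data. This is so even for strictly convex quadratics and exact searches. As the failure occurs on an open set, it also has positive probability, for the quadratics constructed here, when the starting point and the initial axes are drawn from a distribution with a positive density.

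Our examples concern the order of convergence, and they do not show that the method is slow in practice: the contraction factor in Proposition 1 is small. The following questions remain open:

- whether there are open sets of quadratics and starting points on which the contraction factor is close to one;
- for which spectra linear convergence occurs on an open set, and how large this set can be, since our proof gives no numerical value for $\bar\lambda$ or $\bar\delta$;
- whether similar attracting sets exist for the version with $n+1$ directions and for the simplex gradient algorithm of [6], which are not covered by our analysis.
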